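# Overparametrized Nonnegative Matrix Approximation: Spurious Valleys for Inputs of Low Rank

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nonnegative matrix approximation (NNMA) is usually computed by descent, and one may hope to help the descent by using more terms than the input requires. We ask how many terms remove all spurious valleys of the objective when the input has small nonnegative rank. No function of the rank suffices. For every separable Bregman divergence, in either order of its arguments, and every inner dimension $K\ge4$, some positive input of nonnegative rank four has a spurious valley. For every smooth divergence there are arbitrarily large $M\times N$ inputs of nonnegative rank at most 18 with a local minimum, strict up to scaling, at an inner dimension above $MN/72$. Its average error per entry is bounded below by a constant. Conversely, no input has a spurious valley above inner dimension $MN/2$. For weighted least squares, rank two already forces this quadratic order, while positive inputs of rank one have no spurious valleys. The constructions and the upper bound extend to any number of factors.

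**Keywords:** Nonnegative matrix factorization, Bregman divergence, overparametrization, spurious valleys, weighted approximation, multi-factor approximation.

## 1 Introduction

The NNMA problem seeks an approximation

$$A_{M\times N}\approx B_{M\times K}C_{K\times N},\qquad B,C\ge0. \tag{1.1}$$

Sra and Dhillon [2006] formulated it for general Bregman divergences, together with weighted and multi-factor variants, and derived multiplicative algorithms. Their auxiliary-function methods never increase the objective. Such a method fails if it starts in a *spurious valley*, a component of a sublevel set that contains no optimal solution.

We call $K$ the *width*. The least width at which (1.1) can be exact is the nonnegative rank, $\operatorname{rank}_+A$. A larger width cannot improve the optimal value, but it gives an algorithm more directions in which to move. This suggests a question.

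> If $\operatorname{rank}_+A=r$, is there a width, depending only on $r$, beyond which no spurious valley remains?

Without sign constraints, least squares factorization has no spurious valleys at any width [Venturi et al., 2019]. With them, Zhang [2025] found spurious local minima at every width. In his fully observed example, however, all terms are copies of one matrix. They can be merged at no cost, after which a descending path reaches the optimum. That example therefore leaves the question open.

The answer is no. In the worst case, bounding the nonnegative rank by a constant saves only a constant factor in width over arbitrary inputs.

### 1.1 Main contributions

1. For every divergence and every $K\ge4$, we construct an input of nonnegative rank four with a spurious valley at width $K$ (Theorem 4).
2. For weighted least squares, we construct $n\times n$ inputs of nonnegative rank two with a spurious valley at width $n^2/4$. Positive inputs of rank one have none (Theorem 6).
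3. For every smooth divergence, without weights, we construct spurious valleys that have bounded input rank, width of order $MN$, and constant error per entry (Theorem 9).
4. We show that any width above $MN/2$ removes all spurious valleys (Theorem 10). The order of the width in items 2 and 3 is thus optimal.

### 1.2 Summary of the remainder

Section 2 defines the problems and gives two lemmas on valleys. Section 3 contains the constructions and the upper bound. Section 4 applies them to familiar algorithms, and Section 5 reviews related work.

## 2 Problem formulation

We write $J$ for an all-ones matrix of the appropriate size, $\odot$ for the elementwise product, and $\|\cdot\|$ for the Euclidean or Frobenius norm.

### 2.1 Losses

A *loss* is a function $\ell(a,x)\in[0,\infty]$ of $a>0$ and $x\ge0$ with three properties:

- It is finite and continuous for $a,x>0$.
- It vanishes exactly when $x=a$.
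- It does not increase as $x$ moves toward $a$.

The loss is *smooth* if it is $C^2$ for $a,x>0$ and $\ell_{xx}(a,a)>0$ for all $a$.

Let $\varphi$ be strictly convex and $C^1$ on $(0,\infty)$, and put $D_\varphi(x;y)=\varphi(x)-\varphi(y)-\varphi'(y)(x-y)$. Both $D_\varphi(x;a)$ and $D_\varphi(a;x)$ are losses, with values at $x=0$ defined by limits. They are smooth if $\varphi\in C^3$ and $\varphi''>0$. For the squared loss $(x-a)^2$ we also allow $a=0$.

### 2.2 The Problems

We minimize

$$F(B,C)=\sum_{ij}w_{ij}\,\ell\big(a_{ij},(BC)_{ij}\big),\qquad B,C\ge0. \tag{2.1}$$

The weights $w_{ij}$ are positive, and equal one unless stated otherwise. The two Bregman losses give Problems (P1) and (P2) of Sra and Dhillon [2006] without penalties. Their *multi-factor* problem replaces $BC$ by a product $B_1\cdots B_R$ of nonnegative matrices, with inner widths $K_1,\dots,K_{R-1}$.

All widths below are at least $\operatorname{rank}_+A$, so the minimum of $F$ is zero.

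**Definition 1 (Spurious valley).** *A spurious valley is a connected component of a set $\{F\le t\}$, $t<\infty$, that contains no zero of $F$.*

### 2.3 Recognizing valleys

For $\theta=(B,C)$, let $b_k$ be column $k$ of $B$ and $c_k^T$ row $k$ of $C$. The objective depends only on the *terms* $T_k=b_kc_k^T$. Given a reference point $\theta^0$ whose terms $T_k^0$ are all nonzero, put

$$d(\theta)=\sum_k\|T_k-T_k^0\|.$$

We use two elementary facts. First, the tuples of terms with $d\le\rho$, or with $d=\rho$, form a compact set. Second, if $d(\theta)$ is small, then a rescaling $(BD^{-1},DC)$ with $D$ positive diagonal is close to $\theta^0$. Indeed, once we normalize $\mathbf 1^Tb_k=\mathbf 1^Tb_k^0$, both $b_k$ and $c_k$ are continuous functions of $T_k$.

**Lemma 2 (Barrier).** *Let $\rho>0$. Suppose $F$ is finite, continuous and positive on $\{d\le\rho\}$, and $F>F(\theta^0)$ on $\{d=\rho\}$. Then some spurious valley lies in $\{d<\rho\}$ and contains all feasible points near $\theta^0$.*

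*Proof.* By compactness, choose $t>F(\theta^0)$ with $F>t$ on $\{d=\rho\}$. On the component of $\{F\le t\}$ through $\theta^0$, the continuous function $d$ omits the value $\rho$. Hence $d<\rho$ there. □

**Lemma 3 (More factors).** *If the two-factor problem has a spurious valley at width $K$, so does every multi-factor problem with the same input and $\min_rK_r=K$.*

*Proof.* Let $K_r=K$. The map $(B_1,\dots,B_R)\mapsto(B_1\cdots B_r,\ B_{r+1}\cdots B_R)$ is continuous and preserves $F$. It is onto, as one sees by inserting identity matrices and padding with zeros. Take a preimage of a point of the valley. Its component in the corresponding sublevel set maps into the valley, so it contains no zero of $F$. □

We may therefore carry out all constructions with two factors.

## 3 Constructions and bounds

### 3.1 Inputs of rank four

We nest two cones in $\mathbb R^4$ between the same inner and outer cones. One has four generators and yields a short factorization. The other has $K$ generators and cannot be moved. A small change of the input then destroys the long exact factorization and preserves the short one.

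**Theorem 4 (Rank four).** *For every loss and every $K\ge4$, there is a positive $3K\times(2K-3)$ matrix $A$ with $\operatorname{rank}A=\operatorname{rank}_+A=4$ for which (2.1) has a spurious valley at width $K$.*

*Proof.* STEP I (The two cones). Let $V$ have columns $v_i=2\cdot\mathbf 1-5e_i\in\mathbb R^4$, for $i=1,\dots,4$. Then

$$(V^{-1}x)_i=\tfrac1{15}\big(2\cdot\mathbf 1^Tx-3x_i\big). \tag{3.1}$$

Choose $K-3$ distinct numbers $t\in[0,\frac14]$. Let the columns $z_1,\dots,z_K$ of $Z$ be $e_2,e_3,e_4$ and the vectors

$$z(t)=(1,\ t,\ t,\ t^2-2t)^T.$$

We form a graph on these $K$ vectors and attach a vector $n_j$ to each edge $j$. With $\omega=1/(4K)$, the edges and their linear forms are as follows.

| Edge $j$ | $n_j^Tx$ |
|---|---|
| $\{e_2,e_3\}$ | $x_1+2x_4$ |
| $\{e_2,e_4\}$ | $x_1+2x_3$ |
| $\{e_3,e_4\}$ | $x_1+2x_2$ |
| $\{z(t),e_2\}$ | $\omega\,(t^2x_1+2(1-t)x_3+x_4)$ |
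| $\{z(t),e_3\}$ | $\omega\,(t^2x_1+2(1-t)x_2+x_4)$ |

At $z(s)$ the last two forms equal $\omega(s-t)^2$, and the first equals $1-4s+2s^2>0$. The remaining values are immediate, and we obtain

$$n_j^Tz_k\ge0,\quad\text{with equality exactly when $z_k$ is an endpoint of $j$.} \tag{3.2}$$

Let $C^0$ be the $K\times(2K-3)$ vertex-edge incidence matrix. A vector in its left kernel takes opposite values at the ends of each edge. The graph is connected and contains a triangle, so $C^0$ has rank $K$.

The columns of $ZC^0$ are the sums of the endpoints of the edges. Each has coordinate sum at least $2$ and coordinates at most $5/4$. Thus $V^{-1}ZC^0>0$ by (3.1).

STEP II (The input). Put $g_k=\sum_jc^0_{kj}n_j$. Every vertex has degree at least two, so (3.2) gives $g_k^Tz_k=0$ and $g_k^Tz_l>0$ for $l\ne k$. We check that also $g_k^TV>0$.

If $z_k=z(t)$, then $g_k=2\omega\,(t^2,1-t,1-t,1)^T$. Its products with $v_1,\dots,v_4$ are $2\omega$ times the positive numbers

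$$6-4t-3t^2,\qquad1+t+2t^2,\qquad1+t+2t^2,\qquad1-4t+2t^2.$$

If $z_k=e_l$, the two triangle edges contribute $2(\mathbf 1-e_l)$ to $g_k$, and the product of this vector with each $v_i$ is at least $2$. Each of the fewer than $K$ other edges at $z_k$ has $n_j^Tv_i\ge-4\omega$. Hence $g_k^Tv_i>1$.

For each $k$, choose a basis $f_{k1},f_{k2},f_{k3}$ of $z_k^\perp$ with sum $g_k$. Take its vectors so close to $g_k/3$ that they have positive products with every $v_i$ and every $z_l$, $l\ne k$. Let $\Phi$ be the $3K\times4$ matrix with rows $f_{ki}^T$. It has rank four, $\Phi V>0$, and $B^0=\Phi Z\ge0$. Set $\theta^0=(B^0,C^0)$.

Let $H$ have columns $n_j$, and define

$$Y_\eta=ZC^0-\eta H,\qquad A_\eta=\Phi Y_\eta=(\Phi V)(V^{-1}Y_\eta).$$

For small $\eta\ge0$, both factors on the right are positive and have rank four. So $A_\eta$ is positive, and its rank and nonnegative rank are four.

STEP III (Nearby exact factorizations). Suppose $BC=A_\eta$, where $(B,C)\ge0$ is close to $\theta^0$. Then $C$ has a right inverse, so $B=\Phi Z'$ for some $Z'$. Since $\Phi$ is injective, $Z'C=Y_\eta$ and $Z'$ is close to $Z$. Write $z_k'=s_kz_k+u_k$ with $s_k>0$ and $u_k\perp z_k$.

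Nonnegativity of $B$ gives $f_{ki}^Tu_k\ge0$. Therefore

$$g_k^Tu_k=\sum_i|f_{ki}^Tu_k|\ge2\kappa\|u_k\|$$

for a fixed $\kappa>0$. In a small neighborhood of $\theta^0$, independent of $\eta$, the vector $\sum_jc_{kj}n_j$ is within $\kappa$ of $g_k$. Since $\langle H,ZC^0\rangle=0$, we find

$$-\eta\|H\|^2=\langle H,Z'C\rangle\ \ge\ \sum_{k,j}s_kc_{kj}\,n_j^Tz_k+\kappa\sum_k\|u_k\|. \tag{3.3}$$

Every summand on the right is nonnegative. So no such factorization exists when $\eta>0$.

When $\eta=0$, all $u_k$ vanish and $C$ is supported on the support of $C^0$. The endpoints of each edge are linearly independent, so $s_kc_{kj}=c^0_{kj}$. Thus $(B,C)$ has the same terms as $\theta^0$.

STEP IV (The valley). Fix $\rho$ so small that on $\{d\le\rho\}$ the product $BC$ is positive and Step III applies after rescaling. For the input $A_0$, we have $F(\theta^0)=0$, while $F$ has a positive minimum on $\{d=\rho\}$. By uniform continuity, the inequality $F>F(\theta^0)$ on $\{d=\rho\}$ persists for the input $A_\eta$ with small $\eta>0$. For this input, Step III shows that $F>0$ on $\{d\le\rho\}$. Lemma 2 applies. □

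The width in Theorem 4 is only linear in the dimensions, and the error in the valley is small. The next two subsections remove both limitations.

### 3.2 Weighted problems

Let $\mathcal P$ and $\mathcal Q$ be disjoint sets of $m$ indices, which we call the *parts*. The $m^2$ terms

$$E^{pq}=(e_p+e_q)(e_p+e_q)^T,\qquad p\in\mathcal P,\ q\in\mathcal Q,$$

sum to $\begin{pmatrix}mI&J\\J&mI\end{pmatrix}$. This complete bipartite pattern comes from the study of completely positive matrices [Drew et al., 1994].

**Lemma 5 (Trace inequality).** *For $p\in\mathcal P$ and $q\in\mathcal Q$, let $T^{pq}\ge0$ have rank one and support in $\{p,q\}^2$. Suppose $X=\sum T^{pq}$ equals one on $\mathcal P\times\mathcal Q$ and on $\mathcal Q\times\mathcal P$. Then $\operatorname{tr}X\ge2m^2$, with equality only if $T^{pq}=E^{pq}$ for all $p,q$.*

*Proof.* Only $T^{pq}$ contributes to positions $(p,q)$ and $(q,p)$, so these two entries equal one. Its two diagonal entries then have product one. Their sum is at least two, with equality only if both equal one. □

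**Theorem 6 (Weighted least squares).** *Let $\ell(a,x)=(x-a)^2$.*

*(a) For every even $n\ge4$, there are positive weights and an $n\times n$ input of nonnegative rank two for which (2.1) has a spurious valley at width $n^2/4$.*

*(b) If $A$ is positive and has rank one, then (2.1) has no spurious valley for any positive weights and any width.*

*Proof.* (a) Let $n=2m$ and $A=\begin{pmatrix}0&J\\J&0\end{pmatrix}$, and let $\theta^0$ have the terms $E^{pq}$. Give weight $\omega$ to diagonal entries and weight one to the others. With $X=BC$, write

$$F=F_{\rm off}+\omega F_{\rm diag},\qquad F_{\rm diag}=\sum_ix_{ii}^2.$$

Then $F(\theta^0)=2m^3\omega$. Choose $\rho$ so that term $(p,q)$ stays positive on $\{p,q\}^2$ whenever $d\le\rho$. In particular, $F>0$ on $\{d\le\rho\}$.

Suppose $d=\rho$ and $F_{\rm off}=0$. The off-diagonal zeros of $A$ confine each term to its original support. Lemma 5 gives $\operatorname{tr}X>2m^2$, and the Cauchy–Schwarz inequality gives $F_{\rm diag}>2m^3$.

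By compactness, there is thus a $\sigma>0$ with $F_{\rm off}\ge\sigma$ on $\{d=\rho,\ F_{\rm diag}\le2m^3\}$. Taking $2m^3\omega<\sigma$ makes $F>F(\theta^0)$ on all of $\{d=\rho\}$. Lemma 2 applies.

(b) Every component of a sublevel set contains a local minimizer. Indeed, one can rescale within the component until $\|b_k\|=\|c_k\|$ for all $k$, shrinking both vectors of a zero term to zero. Such points of the component form a compact set, so the minimum over the component is attained. The minimizer is a local minimizer of $F$, because a semialgebraic set has finitely many components.

Write $A=uv^T$ with $u,v>0$. At a local minimizer put $X=BC$ and $G=W\odot(X-A)$. The KKT conditions give

$$GC^T\ge0,\qquad B^TG\ge0,\qquad\sum_ig_{ij}x_{ij}=0\quad\text{for all }j.$$

The last identity yields

$$v_j\,(u^TG)_j=-\sum_iw_{ij}(x_{ij}-a_{ij})^2.$$

Since $u^TGC^T\ge0$, column $j$ of $C$ vanishes whenever column $j$ of $A$ is not fitted exactly. If such a column exists, column $j$ of $G$ is strictly negative, so $B=0$. Then no column is fitted, and $C=0$ as well. But $(0,0)$ is not a local minimizer. Hence $X=A$. □

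### 3.3 Unweighted problems at quadratic width

In Theorem 6(a), the weights allowed an input of low rank to confine many terms to prescribed supports. We now obtain this effect from three additional terms. They sit at a local minimum of their own, and their residual penalizes any enlargement of the other supports.

#### 3.3.1 The three large terms

Let $B_0$ be the $6\times3$ matrix whose rows are the permutations of $(0,1,2)$, and let $\Lambda$ be the indicator matrix of its zeros. Set

$$C_0=J-I\in\mathbb R^{3\times3},\qquad X_0=B_0C_0=3J-B_0,\qquad G_0=J-2\Lambda.$$

The entries of $X_0$ lie in $\{1,2,3\}$. Every row and column of $G_0$ has twice as many entries $+1$ as entries $-1$. Since $B_0^T\Lambda=3(J-I)$, direct multiplication gives

$$G_0C_0^T=2\Lambda,\qquad B_0^TG_0=6I. \tag{3.4}$$

**Lemma 7 (Coercivity).** *There is an absolute constant $c_0>0$ with the following property. Let $m\ge4$, and let $U_p\in\mathbb R^{6\times3}$ and $V_p\in\mathbb R^{3\times3}$ for $1\le p\le m$. Assume $\Lambda\odot U_p\ge0$ and $\sum_p\mathbf 1^TU_p=0$. Then*

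$$\sum_{p\ne q}\|U_pC_0+B_0V_q\|^2\ge\frac m2\,(c_0S-\lambda^2),$$

*where $S=\sum_p(\|U_p\|^2+\|V_p\|^2)$ and $\lambda=\sum_p\langle\Lambda,U_p\rangle$.*

*Proof.* Suppose $UC_0+B_0V=0$, $\Lambda\odot U=0$ and $\mathbf 1^TU=0$. Then $U=B_0E$ with $E=-VC_0^{-1}$. The two rows of $B_0$ that vanish in position $k$ span $e_k^\perp$, so the second condition makes $E$ diagonal. The third gives $E=0$. Hence, for some $c_0>0$,

$$\|UC_0+B_0V\|^2+\|\Lambda\odot U\|^2\ge c_0(\|U\|^2+\|V\|^2)\quad\text{whenever }\mathbf 1^TU=0. \tag{3.5}$$

Both $B_0$ and $C_0$ have rank three. We may therefore decrease $c_0$ so that $\|UC_0\|^2\ge c_0\|U\|^2$ and $\|B_0V\|^2\ge c_0\|V\|^2$ for all $U,V$.

Let $\bar U,\bar V$ be the means of the $U_p$ and the $V_p$. Put $\alpha_p=(U_p-\bar U)C_0$, $\beta_p=B_0(V_p-\bar V)$ and $Y=\bar UC_0+B_0\bar V$. The sum in the statement equals

$$m(m-1)\|Y\|^2+(m-1)\sum_p\big(\|\alpha_p\|^2+\|\beta_p\|^2\big)-2\sum_p\langle\alpha_p,\beta_p\rangle.$$

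Since $m-2\ge m/2$, this is at least

$$\frac m2\Big[m\|Y\|^2+\sum_p\big(\|\alpha_p\|^2+\|\beta_p\|^2\big)\Big].$$

By (3.5) and the choice of $c_0$, the bracket is at least $c_0S-m\|\Lambda\odot\bar U\|^2$. Finally, $\|\Lambda\odot\bar U\|\le\lambda/m$. □

#### 3.3.2 The input

Let $m\ge4$, and identify each of $\mathcal P,\mathcal Q$ with $\mathbb Z_m$. Our matrices consist of $6\times3$ blocks indexed by $(\mathcal P\cup\mathcal Q)^2$, so $M=12m$ and $N=6m$. Let $\Omega$ be the set of blocks $(p,q)$ with $p\ne q$ in the same part.

The reference point $\theta^0$ has $m^2+3$ terms.

- Three *large* terms have left factor $B_0$ in every block row and right factor $C_0$ in every block column.
- For each $p\in\mathcal P$ and $q\in\mathcal Q$, a *small* term equals $\varepsilon J$ on the four blocks $\{p,q\}^2$ and vanishes elsewhere.

The sum $X^0$ of these terms equals $X_0$ on every block of $\Omega$.

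Put $h_j=1-\cos(2\pi j/m)$. For a $6\times3$ matrix $\Gamma$, define the input by

$$A_{pq}=\begin{cases}X_0+\varepsilon mJ-h_{p-q}\Gamma,&p,q\text{ in the same part},\\ X_0+\varepsilon J,&p,q\text{ in different parts}.\end{cases} \tag{3.6}$$

Thus $A=X^0$ outside $\Omega$. The gradient matrix $G=\big(\ell_x(a_{ij},x^0_{ij})\big)$ vanishes there.

**Lemma 8 (Choice of parameters).** *For a smooth loss there are constants $\mu,\delta,c>0$, with $\delta\le\mu c_0/112$, such that for every $m\ge4$ one can choose $\varepsilon>0$ and $\Gamma$ with these properties.*

1. *The entries of $A$ lie in $[3/4,13/4]$, and $\operatorname{rank}_+A\le18$.*
2. *$F(\theta^0)\ge cMN$. Also $\ell_{xx}(a_{ij},x)\ge\mu$ for every entry in $\Omega$ and all $x$ near $x^0_{ij}$.*
3. *In each block row and each block column, the blocks of $G$ sum to $\delta mG_0$.*
4. *Each block $G_{pq}$ in $\Omega$ has positive row sums, positive column sums, and norm at most $14\delta$.*

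*Proof.* For $\xi\in\{1,2,3\}$, put $f_\xi(s)=\ell_x(\xi-s,\xi)$ and $\nu_\xi=\ell_{xx}(\xi,\xi)$. The identity $\ell_x(a,a)=0$ and its derivative give $f_\xi(0)=0$ and $f_\xi'(0)=\nu_\xi$. Choose $s_0\in(0,\frac14]$ and $\mu>0$ so that, for each $\xi$,

$$0.9\,\nu_\xi\le f_\xi'\le1.1\,\nu_\xi\ \text{ on }[-s_0,s_0],\qquad\ell_{xx}\ge\mu\ \text{ on }[\xi-s_0,\xi+s_0]^2.$$

Let $\delta=\min\{\mu c_0/112,\ s_0\min_\xi\nu_\xi/4\}$.

Consider a position at which $X_0$, $G_0$ and $\Gamma$ have entries $\xi$, $g=\pm1$ and $\gamma$. Property 3 is the equation

$$\frac1m\sum_{j=1}^{m-1}f_\xi(h_j\gamma-\varepsilon m)=\delta g. \tag{3.7}$$

Here $0<h_j\le2$ and $\sum_jh_j=m$. For $\varepsilon=0$, the left side vanishes at $\gamma=0$ and has derivative in $[0.9\nu_\xi,1.1\nu_\xi]$ for $|\gamma|\le s_0/3$. So (3.7) has a solution with

$$\frac{\delta}{1.1\nu_\xi}\le|\gamma|<\frac{s_0}3,\qquad\frac9{11}\le\frac{f_\xi(h_j\gamma)}{\delta gh_j}\le\frac{11}9.$$

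By the implicit function theorem, the solution persists for small $\varepsilon>0$. Take $\varepsilon<s_0/m$ so small that, at all 18 positions, $|\gamma|<s_0/3$ and, for $1\le j<m$,

$$\frac{\delta h_j}{2\nu_\xi}<|h_j\gamma-\varepsilon m|<s_0,\qquad\frac34<\frac{f_\xi(h_j\gamma-\varepsilon m)}{\delta gh_j}<\frac43. \tag{3.8}$$

Property 4 follows because $2\cdot\frac34>\frac43$ and $\frac83\sqrt{18}<14$.

The curvature bound in property 2 follows from the choice of $s_0$, as does the bound $\ell(a_{ij},x^0_{ij})\ge\frac\mu2(a_{ij}-x^0_{ij})^2$. Summing over $\Omega$, and using (3.8) and $\sum_jh_j^2\ge m$, gives $F(\theta^0)\ge cMN$ with $c=\mu\delta^2/(16\max_\xi\nu_\xi^2)$.

The entries of $A$ are within $s_0$ of $\{1,2,3\}$. It remains to bound its nonnegative rank. Divide the columns into six groups, according to their part and their position within a block. On one group, every row of $A$ has the form $\alpha+\beta\cos(\tau-\tau_0)$, where $\tau=2\pi q/m$ and $|\beta|\le\alpha/2$. With $\phi_k=2\pi k/3$,

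$$\alpha+\beta\cos(\tau-\tau_0)=\sum_{k=1}^3\frac{\alpha+2\beta\cos(\tau_0-\phi_k)}3\,\big(1+\cos(\tau-\phi_k)\big).$$

The coefficients are nonnegative. Hence every row of $A$ is a nonnegative combination of $6\cdot3=18$ fixed nonnegative vectors. □

#### 3.3.3 Local minimality

Call $\theta^0$ a *strict local minimizer up to scaling* if $F(\theta)>F(\theta^0)$ whenever $d(\theta)$ is positive and sufficiently small.

**Theorem 9 (Bounded rank and constant error).** *For every smooth loss there is a constant $c>0$ with the following property. In each case below, some $M\times N$ input with entries in $[3/4,13/4]$ has a spurious valley at width $K$ on which $F\ge cMN$. The valley contains a strict local minimizer up to scaling.*

*(a) $M=12m$, $N=6m$, $K=m^2+3$ and $\operatorname{rank}_+A\le18$, for any $m\ge4$.*

*(b) $M=6(K-3)$, $N=3(K-3)$ and $\operatorname{rank}_+A\le9$, for any $K\ge9$.*

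*Proof.* For (a), take $A$ from Lemma 8. By Lemma 2, it suffices to show that $\theta^0$ is a strict local minimizer up to scaling. Let $\theta$ be feasible and close to $\theta^0$, with product $X$. The neighborhood, the constant $\kappa$ and the $O(\cdot)$ terms below may depend on $m$ and $\varepsilon$.

STEP I (The small terms). Let $bc^T$ be the small term indexed by $(p,q)$. Split $b=b_{\rm in}+b_{\rm out}$ and $c=c_{\rm in}+c_{\rm out}$ according to their supports at $\theta^0$. Since $G$ vanishes on the blocks $\{p,q\}^2$,

$$b^TGc=b_{\rm out}^TGc+b_{\rm in}^TGc_{\rm out}.$$

Any other block index shares its part with exactly one of $p,q$. So at $\theta^0$, each outside coordinate of $Gc$ is a positive multiple of a row sum of one block of $G$ in $\Omega$. It is positive by property 4. The outside coordinates of $G^Tb_{\rm in}$ are positive for the same reason, using column sums. Both statements persist near $\theta^0$.

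Let $\sigma$ be the sum of all outside coordinates of all small terms, and let $T$ be the sum of these terms restricted to $\Omega$. For some $\kappa>0$, we have

$$\langle G,T\rangle\ge\kappa\sigma,\qquad\|T\|=O(\sigma). \tag{3.9}$$

STEP II (The large terms). Let $B_p$ and $C_q$ be the blocks of the large factors. For each part choose a positive diagonal matrix $D$, close to $I$, such that the matrices

$$U_p=B_pD^{-1}-B_0,\qquad V_p=DC_p-C_0$$

satisfy $\sum_p\mathbf 1^TU_p=0$ over that part. Denote the two choices by $D_{\mathcal P}$ and $D_{\mathcal Q}$. Let $S$ and $\lambda$ be the quantities of Lemma 7, summed over both parts.

On $\Omega$ we have $X-X^0=L+Q+T$, where

$$L_{pq}=U_pC_0+B_0V_q,\qquad Q_{pq}=U_pV_q.$$

Feasibility gives $\Lambda\odot U_p\ge0$ and $\operatorname{tr}V_q\ge0$. Property 3 and (3.4) therefore yield

$$\langle G,L\rangle=\delta m\Big(2\lambda+6\sum_q\operatorname{tr}V_q\Big)\ge2\delta m\lambda.$$

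Property 4 gives $|\langle G,Q\rangle|\le7\delta mS$. Lemma 7 gives $\|L\|^2\ge\frac m2(c_0S-\lambda^2)$. Also $\|Q\|=O(S)$.

STEP III (The loss on $\Omega$). Let $F_\Omega$ be the part of $F$ that comes from $\Omega$. We use the curvature bound in property 2, the estimates above, and $\|L+Q+T\|^2\ge\frac12\|L\|^2-\|Q+T\|^2$. Since $7\delta\le\mu c_0/16$,

$$\begin{aligned}F_\Omega(\theta)-F_\Omega(\theta^0)&\ge\langle G,L+Q+T\rangle+\frac\mu2\|L+Q+T\|^2\\&\ge2\delta m\lambda+\kappa\sigma+\frac{\mu c_0m}{16}\,S-O(\lambda^2+\sigma^2+S^2).\end{aligned}$$

The numbers $\lambda,\sigma,S$ are nonnegative and tend to zero as $\theta\to\theta^0$. Near $\theta^0$, the last expression is therefore positive unless all three vanish. Outside $\Omega$, the loss at $\theta^0$ is zero. Consequently, $F(\theta)\le F(\theta^0)$ implies

$$S=0,\qquad\sigma=0,\qquad X=X^0\ \text{ outside }\Omega. \tag{3.10}$$

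STEP IV (The equality case). Assume (3.10), and put $E=D_{\mathcal P}D_{\mathcal Q}^{-1}$. The small term $(p,q)$ has positive left pieces $b',b''\in\mathbb R^6$ in blocks $p,q$, and positive right pieces $c',c''\in\mathbb R^3$ in those blocks. Its other pieces vanish. Blocks $(p,q)$ and $(q,p)$ of the equation $X=X^0$ read

$$b'(c'')^T=\varepsilon J-B_0(E-I)C_0,\qquad b''(c')^T=\varepsilon J-B_0(E^{-1}-I)C_0. \tag{3.11}$$

The right sides do not depend on $(p,q)$. So the direction of each of the four pieces is the same for all small terms. The diagonal blocks give

$$\sum_qb'(c')^T=\varepsilon mJ,\qquad\sum_pb''(c'')^T=\varepsilon mJ.$$

Hence all four pieces are constant vectors.

By (3.11), $B_0(E-I)C_0$ is now a multiple of $J=\frac16B_0JC_0$. Since $B_0$ and $C_0$ have rank three, $E-I$ is a multiple of $J$. It is also diagonal, so $E=I$. The large terms are thus those of $\theta^0$.

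The small terms are constant on blocks. Replacing each block by its value divided by $\varepsilon$ puts us in the equality case of Lemma 5. So the small terms also agree with those of $\theta^0$, and $d(\theta)=0$. This proves (a).

For (b), let $m=K-3$ and keep only the blocks $\mathcal P\times\mathcal P$ of (3.6). There are now three column groups, so $\operatorname{rank}_+A\le9$. Use the three large terms and $m$ small terms, the $p$-th equal to $\varepsilon mJ$ on block $(p,p)$. The value $F(\theta^0)$ is halved while $MN$ is divided by four, so $F(\theta^0)\ge cMN$ still holds.

Steps I–III apply with one part and with $\{p\}$ in place of $\{p,q\}$. In (3.10), the condition $S=0$ determines the large terms, and each diagonal block then determines its small term. □

### 3.4 A width that always suffices

**Theorem 10 (Upper bound).** *Let $N\ge2$, and suppose every inner width exceeds $MN/2$. For any loss, weights, input and number of factors, every feasible point is joined to a zero of $F$ by a path along which $F$ does not increase. In particular, there is no spurious valley.*

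*Proof.* We induct on the number $R$ of factors. If $R=1$, move along the segment to $A$.

Let $R\ge2$. Call a row of $B_1$ *isolated* if it has exactly one nonzero entry and that entry is alone in its column. We isolate the rows one at a time while keeping the full product fixed.

Suppose $s<M$ rows have been isolated. By Carathéodory's theorem for cones, each other row can be replaced by a nonnegative row that has the same product with $B_2\cdots B_R$, at most $N$ nonzero entries, and no new ones. Make these replacements along segments.

The remaining $K_1-s$ columns now hold at most $(M-s)N$ nonzero entries. Since $N\ge2$,

$$K_1-s>\frac{MN}2-s\ge\frac{(M-s)N}2.$$

So one of these columns, say column $l$, has at most one nonzero entry. If it is zero, first move row $l$ of $B_2$ to zero, and then move the column to $e_i$ for a remaining row $i$. In either case, column $l$ is now $\beta e_i$ with $\beta>0$.

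For each $k\ne l$, decrease $(B_1)_{ik}$ to zero. For a decrease by $t$, add $t/\beta$ times row $k$ of $B_2$ to row $l$ of $B_2$. This preserves $B_1B_2$ and nonnegativity. It isolates row $i$ and leaves the earlier rows isolated.

Once all rows are isolated, the rows of $B_1B_2$ are positive multiples of $M$ distinct rows of $B_2$. Any nonnegative path starting at $B_1B_2$ can therefore be realized by moving those rows. Treat $B_1B_2$ as one factor and apply the induction hypothesis. □

### 3.5 Remarks and observations

1. Theorem 9(a) also gives square examples. For the input $[A,A]$, the objective is $F(B,C')+F(B,C'')$, and the duplicated point is again a strict local minimizer up to scaling. Thus, for $n=12m\ge48$, the largest width at which an $n\times n$ input of nonnegative rank at most 18 can have a spurious valley lies between $n^2/144$ and $n^2/2$.

2. Additional width does lower the barriers. Take the unweighted squared loss, let $r=\operatorname{rank}_+A$, and consider a local minimizer with product $X$. Optimality under scaling gives $\langle X-A,T_k\rangle=0$ for each term, so $\|X\|\le\|A\|$. Form $\lfloor K/r\rfloor$ disjoint groups of $r$ terms. All inner products between terms are nonnegative, so some group has a sum $T$ with $\|T\|^2\le\|A\|^2/\lfloor K/r\rfloor$. Shrinking this group to zero raises $F$ by exactly $\|T\|^2$. The freed terms then let us follow the segment from $X-T$ to $A$. In Theorem 9, the relative height of the barrier thus tends to zero while the relative error does not.

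3. We have not determined the best constant in the quadratic bound. We also do not know whether rank two or three suffices in Theorem 4.

## 4 Consequences for NNMA algorithms

Suppose an algorithm changes one factor, or part of one factor, at a time. Suppose also that each step does not increase some convex auxiliary function, that is, a convex upper bound for $F$ in the updated variables that is tight at the current point.

The segment between successive iterates then lies in the current sublevel set. Hence the algorithm never leaves a valley. The following methods are of this kind:

- the auxiliary-function updates for (P1) of Sra and Dhillon [2006, §3.1.2];
- the Frobenius and KL updates of Lee and Seung [2000];
- the majorization-minimization updates of Févotte and Idier [2011];
- every monotone block method when $\ell$ is convex in $x$, such as alternating nonnegative least squares. Here $F$ is its own auxiliary function.

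By Lemma 2, our valleys contain open sets of strictly positive factors. On the inputs of Theorem 9, each of these methods therefore has an open set of positive starting points from which its average loss never falls below $c$. This holds although 18 terms would fit the input exactly. We make no claim about how likely a random start is to land in such a set.

## 5 Brief Literature Review

### 5.1 Landscapes

We take the notion of a spurious valley from Venturi et al. [2019], who show that unconstrained linear networks with squared loss have none. Laurent and von Brecht [2018] rule out spurious local minima for convex differentiable losses when no hidden layer is narrower than both the input and the output. Freeing a term through linear dependence is a standard argument [Haeffele and Vidal, 2015; Venturi et al., 2019], and here it gives a sufficient width of about $MN$. Theorem 10 applies that idea row by row. Remark 2 uses the deletion idea of Freeman and Bruna [2017] and Kuditipudi et al. [2019].

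The closest work we know is Zhang [2025]. His Theorem 4 gives the fully observed local minima discussed in Section 1, which do not lie in spurious valleys. His Theorem 3 gives strict local minima at widths below the matrix dimension. It uses a specially designed sensing operator, and also a balancing penalty in the asymmetric case. Our Theorems 4 and 9 concern the ordinary entrywise objective with every entry observed, and Theorem 9 reaches the optimal quadratic order. Zhang's Proposition 1 treats inputs of rank one with unit weights and a balancing penalty. Theorem 6(b) is its weighted, unpenalized counterpart for positive inputs.

### 5.2 Exact factorizations

The description of nonnegative factorizations by nested cones is classical [Cohen and Rothblum, 1993; Gillis and Glineur, 2012]. Mond et al. [2003] showed that the space of factorizations can be disconnected. Krone and Kubjas [2021] developed a rigidity theory for factorizations whose width equals the rank, and the pair $(B_0,C_0)$ is an example of their kind. Section 3.1 shows that local rigidity also occurs at widths arbitrarily far above the nonnegative rank.
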